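# NONCONVERGENCE IN ITERATIVE DESIGN UNDER MULTIPLE LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truss under several loadings is analyzed repeatedly, and each bar is resized according to a norm of its forces, with no lower bound on its area. It is shown that the areas converge for every truss if and only if the norm is Euclidean. For any other norm, including that of the stress-ratio method with two loadings, there is a plane truss (whose bars may cross) on which the procedure fails to converge from almost every initial design, for every constant factor of linear under-relaxation.

**Introduction.** The question considered here is whether the cycle of analysis and redesign used to size a structure must settle down. Its most familiar form is the stress-ratio method, in which each bar receives the area required by the largest force it carried in the last analysis.

Spillers and Al-Banna [1], following Spillers and Farrell [2], studied iterative design with a convex, homogeneous cost $t$. They obtained a globally monotone iteration when the Hessian $H$ of $t^2$ is constant. The largest force over several loadings is a convex, homogeneous function, but it does not have this property.

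For several loadings it has long been known that a fully stressed design need not have least weight [3]. Fuchs [4] examined the order of convergence of the stress-ratio method. Mueller, Liu and Burns [5] describe frames having many fully stressed designs, some of which repel the iteration; this leaves open whether it must converge to one of the others. Levy [6] reports the monotone decrease of an auxiliary objective for a procedure with two loadings. Only the abstract of that note was available to the writer, but the theorem below shows that no such argument can give convergence of the areas in the stress-ratio method.

The same iteration occurs in the design of networks carrying several commodities. Bonifaci et al. [7] give a Lyapunov function for its continuous-time form when the flows are combined by the Euclidean norm. Convergence under the sum norm is left unresolved there and in [8].

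This paper shows that constant $H$ is the exact boundary among sizing rules given by a norm, when no minimum area is imposed. If $H$ is constant, the areas always converge; this half uses standard methods. The main result is the converse. For every other norm there is a truss on which almost every initial design gives a sequence which does not converge and in which the overstress does not tend to zero. One truss serves for all factors of linear under-relaxation. For the stress-ratio method, two loadings and six redundants suffice.

**Iterative design.** The notation follows [1], with a tilde for the transpose. Bar $b$ has length $\ell_b$, area $A_b>0$ and unit modulus. Bars may cross without being joined, as in a ground structure. The $L$ columns of $P$ are the loadings, and the row $F_b\in\mathbb R^L$ of $F$ lists the forces in bar $b$. The analysis is

$$\tilde NF=P,\qquad F=KN\delta,\qquad K=\operatorname{diag}(A_b/\ell_b), \tag{1}$$

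where $N$ has full column rank. Equivalently, $F$ minimizes $\sum_b\ell_b|F_b|^2/A_b$ subject to $\tilde NF=P$. Taking for $N$ the reduced incidence matrix of a graph gives the network problem.

Let $t$ be a norm on $\mathbb R^L$ and let $0<\alpha\le1$. If $F^{(n)}$ denotes the forces in the design $A^{(n)}$, the redesign is

$$A_b^{(n+1)}=(1-\alpha)A_b^{(n)}+\alpha\,t(F_b^{(n)}). \tag{2}$$

The sequence $A^{(n)}$ is called a *run*. It is *positive* if no area ever equals zero, which is automatic for $\alpha<1$. A bar whose area becomes zero is discarded; the minimum principle still defines the forces, since the preceding forces remain admissible. "Almost every" and "null" refer to Lebesgue measure.

With unit allowable stress, the stress-ratio method is the case $\alpha=1$, $t(v)=\max_k|v_k|$. When $H$ is constant and $\alpha=1$, Eq. (2) is the separable form of the scheme in [1]. For other norms that scheme builds a stiffness from $H$, whereas Eq. (1) retains the elastic stiffness.

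**A ring structure.** Suppose that $t^2$ is not a quadratic form. Then the parallelogram law fails in some plane of $\mathbb R^L$. If the rows of $P$ lie in that plane, so do all the $F_b$. It is therefore enough to construct the example for $L=2$.

Some facts about plane norms are needed. Write $[u,v]=u_1v_2-u_2v_1$ and $\rho(v)=v/t(v)$. Call $v\ne0$ *smooth* if $t$ is differentiable there, and put $\nu(v)=\nabla t(v)$. All but countably many directions are smooth. Subgradients at points tending to a smooth $v$ tend to $\nu(v)$. A subgradient $g$ at $v$ satisfies $g\cdot v=t(v)$ and $|g\cdot u|\le t(u)$ for all $u$. For smooth $u$ and arbitrary $g,v$,

$$[\nu(u),g]\,[u,v]=t(u)\,g\cdot v-(g\cdot u)(\nu(u)\cdot v). \tag{3}$$

In particular, if $v$ is also smooth,

$$[\nu(u),\nu(v)]\,[u,v]\ge0. \tag{4}$$

The first lemma adapts the argument of von Staudt's theorem on maps which preserve harmonic quadruples.

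LEMMA 1. (Four directions.) *There are $\lambda>1$ and smooth vectors $e_j,d_j$ $(j\in\mathbb Z)$, with $d_1,d_2$ independent, such that*

$$e_{j+2}=-e_j,\quad d_{j+2}=-d_j,\quad [d_j,e_j]=1,\quad [d_j,e_{j-1}]=\lambda,$$

*and such that the nonnegative numbers $\mu_j=[\nu(d_j),\nu(e_j)]$ and $\mu_j'=[\nu(d_j),\nu(e_{j-1})]$ satisfy $\mu_1'\mu_2'<\mu_1\mu_2$.*

*Proof.* For smooth $u,v,a,b$ put $\Pi_1=[a,u][b,v]$ and $\Pi_2=[a,v][b,u]$. Let $\Pi_1^*,\Pi_2^*$ be the same products formed from the gradients. If $u,v$ are independent and $a=u+v$, $b=u-v$, then $\Pi_2=-\Pi_1>0$, so $\Pi_1^*\le0\le\Pi_2^*$ by Eq. (4).

Suppose that $\Pi_1^*+\Pi_2^*=0$ for every such quadruple. Choose coordinates in which $(0,1)$ is smooth with gradient $(0,1)$. Put $f(y)=t(1,y)$ and $\nu_y=\nu(1,y)=(\psi(y),f'(y))$, where $\psi=f-yf'$. Taking $u=(1,y)$ and $v=(0,r)$ gives

$$\psi(y-r)[\nu_{y+r},\nu_y]+\psi(y+r)[\nu_{y-r},\nu_y]=0. \tag{5}$$

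Choose a coset $y_0+\mathbb Q$ on which $f$ is differentiable. Since $\nu_{y+r}\ne0$, Eq. (5) shows that $\psi(y+r)\ne0$ whenever $\psi(y)$ and $\psi(y-r)$ are nonzero. As $\psi>0$ near zero, $\psi$ has no zero on the coset. Eq. (5) now says that $f'/\psi$ satisfies the midpoint equation there, so it equals $\beta y+\gamma$ for some constants $\beta,\gamma$. By continuity, at every point of differentiability,

$$f'=(\beta y+\gamma)\psi,\qquad f=Q\psi,\qquad Q=1+\gamma y+\beta y^2.$$

Since $\psi$ is bounded and $\inf f>0$, $Q$ has no real zero. Since $f$ is not constant, $\beta>0$. The locally Lipschitz function $\log(f^2/Q)$ has derivative $\gamma/Q$ almost everywhere and has equal limits at $\pm\infty$. Hence $\gamma=0$ and $f^2/Q$ is constant. This makes $t^2$ quadratic, a contradiction.

Some such quadruple therefore has $|\Pi_1^*|\ne|\Pi_2^*|$. After exchanging $a$ and $b$ if necessary, $|\Pi_2^*|<|\Pi_1^*|$ and $\Pi_2/\Pi_1=-1$. Move $a$ slightly to another smooth vector, so that the inequality persists and $\Pi_2/\Pi_1=-\lambda^2$ with $\lambda>1$.

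Put $e_0=v$, and choose multiples $d_1,e_1,d_2$ of $a,u,b$ with $[d_1,e_0]=\lambda$, $[d_1,e_1]=1$ and $[d_2,e_1]=\lambda$. Scaling does not alter $\Pi_2/\Pi_1$, so $[d_2,-e_0]=1$. Extend the sequences by the stated sign rule. Eq. (4) gives $\mu_j,\mu_j'\ge0$, and $\mu_1\mu_2=|\Pi_1^*|$, $\mu_1'\mu_2'=|\Pi_2^*|$. ∎

By Lemma 1 there are positive numbers $k_j$, of period two, with $k_{j+1}\mu_{j+1}'<k_j\mu_j$. Let $m\ge6$ and $m\equiv2\pmod4$. On the $m$-dimensional space of sequences with $x_{j+m}=-x_j$, define

$$(Mx)_j=-k_j\mu_jw_j+k_{j+1}\mu_{j+1}'w_{j+1},\qquad w_j=x_j-\lambda x_{j-1}. \tag{6}$$

LEMMA 2. *If $x_j(Mx)_j\ge0$ for all $j$, then $x=0$. In particular, $M$ is nonsingular. For large $m$, it has an eigenvalue with positive real part.*

*Proof.* If $x\ne0$, choose $j$ with $x_j$ largest. Then $x_j>0$ and $w_{j+1}\le0$. Whenever these two inequalities hold, $(Mx)_j\ge0$ forces $w_j\le0$, and hence $x_{j-1}>0$. Repetition gives $x_{j-m}>0$, which is impossible.

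For the last assertion take $x_j=\exp(\mathrm i\theta j)y_j$, where $y$ has period two and $\theta=\pi/m$. Eq. (6) acts on $y$ by a $2\times2$ matrix which is continuous in $\theta$. At $\theta=0$ its off-diagonal entries are positive, and so are its row sums $(\lambda-1)(k_j\mu_j-k_{j+1}\mu_{j+1}')$. It then has a positive eigenvalue by Perron's theorem, and continuity completes the proof. ∎

Fix any admissible $m$ for which $M$ has such an eigenvalue. Choose distinct points $z_j$, of period $m$, such that $z_j-z_{j-1}$ is a nonzero multiple of $d_j$. For instance, take $m-2$ steps alternately equal to $d_1$ and $d_2$, and return in two steps. Choose independent vectors $u_1,u_2$ pointing to extreme points of the unit ball, scaled so that the four vectors $v_r=\pm u_1\pm u_2$ are smooth. For large $R$ and $B$ put

$$p_j=Rz_j,\qquad I_j=\{p_j+xe_j:|x|\le1\},\qquad \mathcal B=\operatorname{conv}\{Bv_1,\dots,Bv_4\}.$$

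The structure has redundants $X_1,\dots,X_m\in\mathbb R^2$, with $X_{j+m}=X_j$, and seven members for each $j=1,\dots,m$:

| Members | Force | Length |
|---|---|---|
| two main members | $F_j^\pm=X_j-p_j\pm e_j$ | $1$ |
| one link | $F_j^\circ=X_j-X_{j-1}$ | $hc_j$ |
| four guards | $F_{jr}=X_j-Bv_r$ | $h\gamma_{jr}$ |

Here $c_j=k_j\,t(d_j)\,t(p_j-p_{j-1})$. The positive numbers $h$ and $\gamma_{jr}$ will be chosen below.

The idea is as follows. Acting alone, the main members leave $X_j$ at rest anywhere inside $I_j$. The links make it drift along $I_j$ according to $M$. Because $e_{j+m}=-e_j$, the feedback around the ring is negative, which is a familiar source of oscillation [9]. The guards cancel the constant effect of the links and keep the iteration from degenerating.

LEMMA 3. (Realization.) *This system is realized by a graph with $7m$ edges. Up to constant scalings, it is also realized by a plane truss with $17m$ bars and $m$ redundants, provided that each member $F_j^+$ is divided into pieces in series which are sized separately.*

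*Proof.* For the graph take a wheel with $m$ spokes, and divide each rim arc into six edges. Let $X_j$ circulate around the $j$th sector. The spokes are the links, and supplies at the rim vertices produce the constant terms in the other forces.

For the truss, take $m$ polygonal chains in disjoint vertical strips. Each rises from a support through eight free joints to another support. Seven joints of chain $j$ correspond to its seven members, and these $7m$ joints have distinct heights. At each of them the slope (horizontal run per unit rise) increases by one, and a horizontal tie leads to a support. At the remaining joint the slope decreases by one. That joint is unloaded, lies at the height of the link joint of chain $j+1$, and is joined to it by a horizontal connector. The tie at a link joint points away from the connector. All loads are horizontal.

The vertical component of force is constant along chain $j$. Call it $F_j^+$, thereby defining $X_j$. The outgoing connector carries $\pm F_j^+$. The link tie carries $\pm(F_j^+-F_{j-1}^++\text{load})$, with $F_0^+=F_m^+$, and each other tie carries $\pm(F_j^++\text{load})$. The loads can thus be chosen to give the tabulated forces, up to sign. There are $17m$ bars, $16m$ equations and exactly $m$ independent self-stresses, so $N$ has full column rank.

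A bar carrying $\kappa$ times a tabulated force is equivalent, in the minimum principle and in Eq. (2), to a piece of that member with length $|\kappa|\ell_b$ and area $A_b/|\kappa|$. The chain segments and the outgoing connector are thus pieces of $F_j^+$. Multiply all tabulated lengths by a common large factor, which does not affect the iteration, and choose the lengths of the ties to make up the required totals. ∎

From now on $i$ denotes any member and $\ell_i$ its tabulated length. Its effective area is defined by $\ell_i/A_i=\sum\ell_b/A_b$, summed over its pieces, and its strain is $s_i=F_i/A_i$. The minimum principle gives the compatibility equations

$$s_j^++s_j^-=hG_j,\qquad G_j=-c_js_j^\circ+c_{j+1}s_{j+1}^\circ-\sum_r\gamma_{jr}s_{jr}. \tag{7}$$

Their solution is denoted by $X(A)$. For $V=(V_1,\dots,V_m)$ put

$$G_j'(V)=-T_j(V_j-V_{j-1})+T_{j+1}(V_{j+1}-V_j),\qquad T_jv=k_j\{t(d_j)v-(\nu(d_j)\cdot v)d_j\}.$$

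Write $xe$ for the $m$-periodic sequence $(x_je_j)$. Eq. (3) gives

$$\nu(e_j)\cdot G_j'(xe)=(Mx)_j. \tag{8}$$

Let $\nu_i$ equal $\pm\nu(e_j)$ for the main members, $\nu(z_j-z_{j-1})$ for a link, and $-\nu(v_r)$ for a guard.

The parameters are chosen in the following order. Take a small $\eta>0$, and then $R$ large. Choose positive nominal values of $\gamma$ satisfying

$$\sum_r\gamma_{jr}\rho(v_r)=c_j\rho(z_j-z_{j-1})-c_{j+1}\rho(z_{j+1}-z_j).$$

This is possible because the $v_r$ positively span the plane. Next take $B$ large, and a small closed ball $\Gamma$ of positive $\gamma$ about the nominal values. Finally take $h\le\eta$ small. Constants in $O(\cdot)$ are independent of $\eta,R,B,\gamma,h$ and $\alpha$.

As $R\to\infty$, $c_j\{\rho(p_j-p_{j-1}+v)-\rho(p_j-p_{j-1})\}\to T_jv$ uniformly for bounded $v$. As $B\to\infty$, $\rho(F_{jr})\to-\rho(v_r)$ uniformly for bounded $X$. The choices can therefore be made so that the following hold for all $\gamma\in\Gamma$.

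(i) The segments $I_j$ lie in the interior of $\mathcal B$, at mutual distances greater than 2.

(ii) If every $X_j$ is within distance 1 of $I_j$, the links and guards have nonzero forces. If their strains are $\rho(F_i)$, then $G=G'(X-p)+O(\eta)$.

(iii) For the same $X$, every subgradient of $t$ at the force of a link or guard is $\nu_i+O(\eta)$, and

$$\rho(F_j^\circ)=\rho(z_j-z_{j-1})+O(\eta),\quad \frac{c_j}{t(F_j^\circ)}=k_jt(d_j)+O(\eta),\quad \frac{\gamma_{jr}}{t(F_{jr})}=O(\eta).$$

By Eq. (7), $X_j(A)$ is a mean, with positive weights, of its two neighbors, the ends of $I_j$ and the corners of $\mathcal B$. Considering a $j$ at which a given linear functional is largest shows that every $X_j(A)$ lies in the interior of $\mathcal B$. In particular, positive runs are bounded.

**Convergence and nonconvergence.** Four further lemmas precede the theorem. They locate the possible limits of a run and show that almost no run reaches one. They hold for $\eta$, and then $h$, sufficiently small, uniformly in $\alpha\in(0,1]$ and $\gamma\in\Gamma$.

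A *stationary state* consists of $X\in\mathcal B^m$ and strains satisfying Eq. (7), with $s_i=\rho(F_i)$ if $F_i\ne0$ and $t(s_i)\le1$ otherwise. The corresponding *stationary design* gives every piece of member $i$ the area $t(F_i)$.

LEMMA 4. *Every stationary state has $X=p+O(\eta)$.*

*Proof.* Consider stationary states with $h\to0$, and pass to a subsequence along which $X$, $s$ and $\gamma$ converge. In the limit $s_j^++s_j^-=0$. Off $I_j$, the forces $F_j^\pm$ are nonzero and not oppositely directed. The limit is therefore $X=p+xe$ with $|x_j|\le1$, and (ii) applies.

If $x_j>-1$, then eventually $t(s_j^+)=1$, and $s_j^+\to\rho(e_j)$. For a subgradient $g$ at $s_j^+$,

$$1\ge t(s_j^-)=t(s_j^+-hG_j)\ge1-h\,g\cdot G_j.$$

Thus $\nu(e_j)\cdot G_j\ge0$ in the limit. Likewise $x_j<1$ implies the opposite inequality. By (ii) and Eq. (8), $x_j(Mx)_j\ge-O(\eta|x|)$ for every $j$.

Lemma 2 and compactness of the unit sphere give $\min_jx_j(Mx)_j\le-c|x|^2$ for a fixed $c>0$. Hence $x=O(\eta)$. This bounds every limit as $h\to0$, and the assertion follows for small $h$. ∎

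Every stationary design therefore has positive areas and is a fixed point of Eq. (2).

LEMMA 5. (Limits.) *If a positive run converges, its limit is a stationary design, and $X^{(n)}$ converges to the corresponding $X$.*

*Proof.* By Eq. (2), the areas of all pieces of member $i$ tend to $A_i^*=\lim t(F_i^{(n)})$. Call the member *vanishing* if $A_i^*=0$. Every limit point of $X^{(n)}$ lies in the affine set on which the vanishing members have zero force. By the minimum principle, it minimizes $\sum\ell_i|F_i|^2/A_i^*$ on that set, the sum being over the other members. This minimizer is unique, so $X^{(n)}\to X^*$. The strain of each nonvanishing member tends to $\rho(F_i(X^*))$.

A vanishing member cannot have $t(s_i^{(n)})\ge1$ for all large $n$, since the least area of its pieces would then be nondecreasing. It will now be shown that no guard or link vanishes. Below, $\kappa$ denotes positive constants which may depend on $R$ and $B$, but not on $h$.

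*A guard vanishes.* Then $S=\{j:X_j^*=Bv_r\}$ is nonempty for some $r$. Choose a linear functional $\phi$, with $|\phi|\le t$, whose minimum on $\mathcal B$ is attained only at $Bv_r$. For large $n$, an index $j$ minimizing $\phi(X_j^{(n)})$ belongs to $S$. At this index $\phi(s_j^\circ)\le0\le\phi(s_{j+1}^\circ)$, the other three guard strains have negative $\phi$, and $\phi(s_j^++s_j^-)\le-\kappa$. Eq. (7) gives $h\gamma_{jr}\phi(s_{jr})\ge\kappa$, so $\phi(s_{jr})\ge1$ for small $h$. Consequently, for every $j'\in S$,

$$t(F_{j'r})\ge\phi(F_{j'r})\ge\phi(F_{jr})\ge A_{jr}\ge\min_{k\in S}A_{kr}.$$

The last minimum is then eventually nondecreasing, although it is positive and tends to zero. Hence no guard vanishes.

*Some links vanish, but not all.* A maximal string of vanishing links joins redundants with a common limit $Y$. By (i), one of its two end indices $j$ has $\operatorname{dist}(Y,I_j)\ge1$. For all such $Y\in\mathcal B$, compactness gives

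$$t\big(\rho(Y-p_j+e_j)+\rho(Y-p_j-e_j)\big)\ge\kappa. \tag{9}$$

Only one member in Eq. (7) at this index vanishes, namely a link. For small $h$, that equation makes its strain converge to a vector of norm greater than one, which is impossible.

*All links vanish.* All $X_j^*$ then coincide, and Eq. (9) applies at every index but at most one. At these indices $c_js_j^\circ-c_{j+1}s_{j+1}^\circ$ converges to a vector of norm at least $\kappa/(2h)$. Thus all differences of the vectors $c_js_j^\circ$ converge. Choose a linear $\phi$, with $|\phi|\le t$, which attains the norm of one of the large limits. The links then split into fixed nonempty sets $S_1,S_2$ such that, for large $n$,

$$\phi(c_js_j^\circ)-\phi(c_ks_k^\circ)\ge\frac{\kappa}{2mh}\qquad(j\in S_1,\ k\in S_2).$$

Put $a_r=\sum_{S_r}A_j^\circ/c_j$ for $r=1,2$. Since the link forces sum to zero, $f=\sum_{S_1}\phi(F_j^\circ)$ equals $-\sum_{S_2}\phi(F_j^\circ)$. Averaging the last inequality with weights $A_j^\circ/c_j$ gives

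$$\frac f{a_1}+\frac f{a_2}\ge\frac{\kappa}{2mh}.$$

For small $h$ and both values of $r$, it follows that

$$\sum_{S_r}t(F_j^\circ)/c_j\ge f/\max_jc_j\ge\min(a_1,a_2).$$

Thus $\min(a_1,a_2)$ is eventually nondecreasing, again a contradiction.

Only main members can therefore vanish, and at most one for each $j$. Its strain converges by Eq. (7), and the limit has norm at most one. The limiting state is stationary. ∎

LEMMA 6. (Instability.) *Let $A^*$ be a stationary design, with redundants $X^*$. There are closed balls $U$ about $A^*$ and $U'$ about $X^*$ such that:*

(a) *$U$ contains no other stationary design;*

(b) *the designs whose runs remain in $U$ form a null set;*

(c) *the $X\in U'$ for which the run from the areas $t(F_i(X))$ remains in $U$ form a null set in $\mathbb R^{2m}$.*

*Proof.* Areas and strains in this proof are those of the stationary state, and $j$ is omitted where possible. Lemma 4 and (ii) give $G=O(\eta)$ and $A^\pm=t(e)+O(\eta)$. From $A^+s^+-A^-s^-=2e$, Eq. (7) and $t(s^\pm)=1$,

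$$s^\pm=\pm\rho(e)+O(\eta h). \tag{10}$$

Compare two designs in $U$ whose difference has a common value $\Delta_i$ on the pieces of each member. Their successors have the same property, with

$$\Delta'=(1-\alpha)\Delta+\alpha D,$$

where $D_i$ is the difference of the two values of $t(F_i)$. Define

$$\theta=\frac{A^+A^-}{A^++A^-}=\frac{t(e)}2+O(\eta),\qquad \xi_j(\Delta)=\frac{\theta}{t(e)}\left(\frac{\Delta^+}{A^+}-\frac{\Delta^-}{A^-}\right).$$

Also put $(Ex)_i=\nu_i\cdot\{F_i(p+xe)-F_i(p)\}$. Then $\xi(Ex)=x$. Write $\xi=\xi(\Delta)$ and $y=y(\Delta)=\Delta-E\xi$.

Let $\delta$ now denote the derivative at $A^*$ in the direction $\Delta$, so that $\delta s_i=(\delta F_i-s_i\Delta_i)/A_i$. Differentiating Eq. (7) gives

$$\delta X_j=\theta\left(\frac{s^+\Delta^+}{A^+}+\frac{s^-\Delta^-}{A^-}+h\,\delta G_j\right).$$

By (iii), $\delta G=O(|\delta X|+|\Delta|)$. For small $h$ both derivatives are therefore $O(|\Delta|)$, and Eq. (10) yields

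$$\delta X_j=\xi_je+h\theta\,\delta G_j+O(\eta h|\Delta|). \tag{11}$$

Substitution of this and $\Delta=E\xi+y$ in $\delta G$, using (iii), gives

$$\delta G=G'(\xi e)+O(\eta|\xi|+|y|). \tag{12}$$

Since $X(A)$ is continuously differentiable, $U$ can be made so small that Eq. (11) also holds for the actual difference of the two values of $X_j$. By the mean value theorem for convex functions, $D_i$ is the difference of the forces multiplied by a subgradient $g_i$ at an intermediate force $\bar F_i$.

For small $U$, Eq. (10) gives $\rho(\bar F^\pm)=\pm\rho(e)+O(\eta h)$. Since $g^\pm\cdot\rho(\bar F^\pm)=1$, it follows that $g^\pm\cdot e=\pm t(e)+O(\eta h)$. Moreover, for small $h$, $g_i=\nu_i+O(\eta)$ for every member. Hence

$$D=E\xi+O(\eta|\Delta|),\qquad D^\pm=\pm\{t(e)\xi_j+h\theta\,\nu(e)\cdot\delta G_j\}+O(\eta h|\Delta|).$$

With Eqs. (8) and (12), these become

$$\xi(D)=\xi+\tfrac h2\{M\xi+O(\eta|\xi|+|y|)\},\qquad y(D)=O(\eta|\xi|+\eta|y|). \tag{13}$$

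If both designs are stationary, then $D=\Delta$. Eq. (13) gives $y=O(\eta|\xi|)$ and $M\xi=O(\eta|\xi|)$. Since $M$ is nonsingular, $\Delta=0$ for small $\eta$. This proves (a).

The rest is the usual invariant-cone argument. Choose $\beta>0$ so that $M-\beta I$ has an eigenvalue with positive real part and none on the imaginary axis. Lyapunov's theorem, applied to its stable and unstable subspaces, gives a quadratic form $q$ and a vector $\hat x$, depending only on $M$, such that

$$q(\hat x)>0,\qquad \nabla q(x)\cdot Mx\ge2\beta q(x)+|x|^2.$$

Let $\mathcal C$ be the cone of those $\Delta$ with $q(\xi)>0$ and $|y|\le\sqrt\eta\,|\xi|$. For $\Delta\in\mathcal C$, Eq. (13) gives

$$\xi'=\xi+\tfrac{\alpha h}2\{M\xi+O(\sqrt\eta\,|\xi|)\},\qquad |y'|\le\{1-\alpha+O(\alpha\sqrt\eta)\}\sqrt\eta\,|\xi|.$$

For small $\eta$ it follows that $q(\xi')\ge(1+\alpha h\beta)q(\xi)$ and $\Delta'\in\mathcal C$. Two runs whose initial difference is in $\mathcal C$ cannot, therefore, both remain in $U$.

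Every nonzero multiple of $E\hat x$ belongs to $\mathcal C$. The closed set in (b) thus meets each line in that direction at most once, and it is null by Fubini's theorem. Finally, for small $U'$, two points of $U'$ differing by $\tau\hat xe$, $\tau\ne0$, give designs differing by $\tau E\hat x+O(\eta|\tau|)\in\mathcal C$. The same argument proves (c). ∎

Let $\Omega$ be the set of $X$ in the interior of $\mathcal B^m$ at which no member force is zero. Its complement in $\mathcal B^m$ is null. For $\alpha=1$, the iteration on $\Omega$ is $X^{(n+1)}=\Phi(X^{(n)})$, where $\Phi(X)$ solves Eq. (7) with the areas $t(F_i(X))$.

LEMMA 7. *Inverse images of null sets are null under each of the following: the map $A\mapsto X(A)$; the map (2), for $\alpha<1$; and the map $\Phi$, for almost every $\gamma\in\Gamma$.*

*Proof.* The four guard strains at each $j$ span the plane. Differentiating Eq. (7) with respect to the guard areas therefore shows that $X(A)$ is a submersion. This proves the first assertion.

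The other two maps are locally Lipschitz. By the area formula, it is enough to show that their Jacobians are nonsingular almost everywhere.

The map (2) is $(1-\alpha)A+\alpha\Theta(A)$, with $\Theta$ homogeneous of degree zero. If $\Theta$ has Jacobian $J$ at $A$, the Jacobian of (2) at $\tau A$ is $(1-\alpha)I+(\alpha/\tau)J$. For $\alpha<1$ this is singular at only finitely many points of the ray. Rademacher's and Fubini's theorems give the second assertion.

For the third, fix $X\in\Omega$ at which all member forces are smooth; almost every $X$ qualifies. The Jacobian determinant of $\Phi$ at $X$ is a rational function of $\gamma$. By Fubini's theorem it suffices to show that this function is not identically zero, and for this purpose $\gamma$ may leave $\Gamma$.

Write $X_j=\sum_r\omega_{jr}Bv_r$, with positive weights of sum one, and take $\gamma_{jr}=\tau\omega_{jr}t(F_{jr})$. As $\tau\to\infty$, the Jacobian tends to that of the guards alone, for which $X$ is a fixed point. This limit is block diagonal. Omitting $j$, a block and its determinant are

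$$\sum_r\omega_r\,\rho(F_r)\tilde\nu(F_r),\qquad \sum_{r<r'}\omega_r\omega_{r'}[\rho(F_r),\rho(F_{r'})]\,[\nu(F_r),\nu(F_{r'})].$$

Every term of the determinant is nonnegative by Eq. (4). The four $F_r$ lie one in each open quadrant of the basis $u_1,u_2$. Take two, $F$ and $F'$, in adjacent quadrants. If their gradients were parallel, they would be equal or opposite. Then $t$ would be linear on the cone spanned by $F$ and one of $\pm F'$. That cone contains one of $\pm u_1,\pm u_2$ in its interior, contrary to the choice of extreme directions. The corresponding term is therefore positive. ∎

THEOREM. *Let $t$ be a norm on $\mathbb R^L$, and consider Eqs. (1) and (2).*

*1) If $t^2$ is a quadratic form, the areas converge for every truss or graph, all loadings, every $\alpha\in(0,1]$ and every initial design.*

*2) Otherwise there is a loaded plane truss with the following property. For every $\alpha\in(0,1]$ and almost every initial design, the run is positive and bounded, it does not converge, and*

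$$\limsup_{n\to\infty}\ \max_b\ t(F_b^{(n)})/A_b^{(n)}>1. \tag{14}$$

*There is also a graph with this property. For $t(v)=\max(|v_1|,|v_2|)$, the truss can be taken to have 102 bars and six redundants.*

*Proof.* Part 2 is proved first. Choose $\gamma\in\Gamma$ as in Lemma 7, and realize the structure by Lemma 3. No choice depends on $\alpha$. By Lemma 6(a) there are at most countably many stationary designs. By Lemma 5, a convergent positive run eventually remains in the ball $U$ of one of them, with its redundants in $U'$.

For $\alpha<1$, its initial design thus lies in a countable union of iterated inverse images of the null sets of Lemma 6(b). That union is null by Lemma 7. For $\alpha=1$, a run which converges or ceases to be positive has some $X^{(n)}$ in a null set of Lemma 6(c) or outside $\Omega$. Lemma 7, applied to $\Phi$ and then to $X(A)$, shows that these initial designs also form a null set.

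To obtain Eq. (14), it is enough to show that a positive run for which it fails must converge. For such a run the positive parts of the increments $A_b^{(n+1)}-A_b^{(n)}$ tend to zero, and $\limsup t(s_i^{(n)})\le1$. Along any subsequence on which all increments tend to zero, every limit point is therefore a stationary design.

Put $W_n=\sum_bA_b^{(n)}$. If $\liminf W_n<w<\limsup W_n$, then $W_n\le w<W_{n+1}$ infinitely often. At these steps all increments tend to zero, so $w$ is the total area of a stationary design. There are only countably many such totals, so $W_n$ converges. All increments now tend to zero along the whole run. Its set of limit points is connected and countable, and hence is a single point.

For the maximum norm take

$$e_0=(1,-2),\quad e_1=(2,1),\quad d_1=-\tfrac13(1,2),\quad d_2=\tfrac13(2,-1).$$

Then $\lambda=4/3$, $\mu_j=1$ and $\mu_j'=0$. With $k_j=1$ and $m=6$, $M$ has the eigenvalue $\frac43\exp(-\mathrm i\pi/6)-1$. Its real part is $2/\sqrt3-1>0$, so $m=6$ is admissible.

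For part 1, a linear change of the loadings makes $t(v)=|v|$. Bars are discarded only finitely often, so the run may be assumed positive, dependent columns of $N$ being removed if necessary. The proof combines the Lyapunov function of [7] with the usual Łojasiewicz argument [10]. Put

$$\sigma_b=|F_b|/A_b,\qquad \mathcal L=\sum_b\ell_bA_b(1+\sigma_b^2),\qquad \epsilon^2=\sum_b\ell_bA_b(\sigma_b-1)^2.$$

Eq. (2) multiplies $A_b$ by $r_b=1-\alpha+\alpha\sigma_b$. Using the old forces in the minimum principle for the new design gives

$$\mathcal L_n-\mathcal L_{n+1}\ge\alpha\sum_b\ell_bA_b(\sigma_b-1)^2\,\frac{\sigma_b+1-\alpha}{r_b}\ge\alpha\epsilon_n^2. \tag{15}$$

Thus the areas are bounded and $\mathcal L_n$ decreases to a limit $\mathcal L_\infty$.

The $\sigma_b$ are bounded as well. Let $\bar F^{(0)}=F^{(0)}$ and $\bar F^{(n+1)}=(1-\alpha)\bar F^{(n)}+\alpha F^{(n)}$. These forces satisfy equilibrium, and $|\bar F_b^{(n)}|/A_b^{(n)}\le\max(1,\sigma_b^{(0)})$ by induction. Now

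$$K^{-1}F=N(\tilde NKN)^{-1}\tilde NK\,(K^{-1}\bar F).$$

By Stewart's theorem [11], $N(\tilde NKN)^{-1}\tilde NK$ is bounded over all positive diagonal $K$, which gives the bound.

Regard $\mathcal L$ as a rational function of the variables $\sqrt{A_b}$. Its partial derivatives are $2\ell_b\sqrt{A_b}(1-\sigma_b^2)$, so $|\nabla\mathcal L|\le C\epsilon_n$ along the run. Kurdyka's form of the Łojasiewicz inequality [12] states that a $C^1$ semialgebraic function $f$ on a bounded open set satisfies $|\nabla f|\ge cf^\vartheta$ wherever $f$ is positive and sufficiently small, for some $c>0$ and $0\le\vartheta<1$.

Apply this to $f=\mathcal L-\mathcal L_\infty$. If some $f_n=0$, the run is constant from then on by Eq. (15). Otherwise Eq. (15) gives, for large $n$,

$$\epsilon_n\le C'f_n^{-\vartheta}(f_n-f_{n+1})\le C''\big(f_n^{1-\vartheta}-f_{n+1}^{1-\vartheta}\big).$$

The $\epsilon_n$ are summable. Each increment of area is bounded by a constant times $\epsilon_n$, so the areas converge. ∎

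**Some practical considerations.** When redesign oscillates it is natural to restart from another design or to shorten the step. On the truss of the theorem, neither a random restart nor any constant $\alpha\in(0,1]$ helps. Convergence can be restored by changing the sizing rule. For example, the root of the sum of the squared forces falls under part 1, and it exceeds the largest force by a factor of at most $\sqrt L$.

With $t(v)=|v_1|+|v_2|$, Eq. (2) is Euler's method for the sum-norm dynamics of [7]. For every step size in $(0,1]$, that method fails to converge from almost every start on a subdivided wheel with two commodities, each allowed several sources and sinks.

The example is specially built, with very unequal member lengths, and says nothing about how often failure occurs in ordinary structures. The instability of Lemma 6 is slow, with a growth rate of order $\alpha h$ per step, and the excess in Eq. (14) has not been estimated. A test with a fixed tolerance may therefore accept a design which is still drifting. Minimum areas and other forms of damping have not been treated.
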